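# Cactus-Augmented Bayesian Network Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friedman, Geiger, and Goldszmidt showed that a maximum likelihood tree-augmented naive Bayesian classifier (TAN) can be found in polynomial time. We prove that exact polynomial-time learning is possible for a strictly larger class, in which the attributes are joined by any number of edges and triangles glued at single vertices. We call these models *cactus-augmented naive Bayesian networks* (CAN). They capture three-way interactions that no tree can represent. They also include every augmentation by a polytree with at most two parents per attribute, a subclass whose own optimum is NP-hard to find. We then prove that the extension cannot be continued. Among classes of bounded treewidth that are closed under subgraphs and gluing at a vertex, as forests are, exactly three can be learned in polynomial time unless P = NP: naive Bayes, TAN, and CAN.

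## 1. Introduction

A Bayesian classifier estimates the distribution of the attributes within each class and predicts the most probable label. The naive Bayesian classifier treats the attributes as independent given the class. Friedman, Geiger, and Goldszmidt (1997) weakened this assumption by allowing a tree of dependencies among the attributes. Their main theorem, which builds on Chow and Liu (1968), states that the tree of maximum likelihood can be found in polynomial time on every data set.

A tree sees only pairwise statistics. If the class is the parity of three attributes, for example, no pair of them reveals anything. Can we learn richer models and keep a guarantee of exact optimality?

The usual generalizations are intractable. Maximum likelihood is NP-hard for networks of treewidth two (Srebro, 2003), and even for polytrees with two parents per variable (Dasgupta, 1999). The exact methods we know of beyond trees either confine the additional structure to a bounded number of special variables or arcs, or fix an ordering or backbone before the search.

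We show that neither restriction is necessary. Our main result, Theorem 3, is a deterministic procedure that finds a maximum likelihood CAN in time $O(n^3N+n^7)$, for $n$ attributes and $N$ instances. It makes no assumption about the data. Every TAN is a CAN, and nearly half of the attributes in a CAN may have two attribute parents.

Our second result, Theorem 5, shows that this is the last extension of its kind. Once a class of networks contains a single model that is not a CAN, gluing copies of that model yields a problem that is NP-hard even to approximate. This remains true when the learner may answer with a network of any fixed treewidth.

Section 2 fixes notation and recalls the TAN theorem. Section 3 gives the new procedure, and Section 4 proves the matching hardness result. Section 5 discusses earlier work and the sources of our techniques, and Section 6 concludes. Appendix A constructs the packing instances used in Section 4.

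## 2. Learning augmented naive Bayesian networks

Let $V$ be a set of $n$ discrete attributes, $C$ the class variable, and $D$ a collection of $N$ complete instances. By a *network* we mean an augmented naive Bayesian network: $C$ has no parents and is a parent of every attribute, and the remaining arcs form a directed acyclic graph on $V$. We write $\Pi_v$ for the parents of $v$ in $V$, and we never count $C$ as a parent. Parameters are the empirical conditional frequencies, which maximize the log likelihood $LL(B|D)$ for a given structure.

For $S\subseteq V$, let $H(S)$ be the empirical entropy of $S$ given $C$. Let $I(\cdot\,;\cdot|C)$ denote empirical conditional mutual information. If $B_0$ is the naive Bayesian network, the standard decomposition of the log likelihood gives

$$\mathrm{gain}(B):=\frac{LL(B|D)-LL(B_0|D)}{N}=\sum_{v\in V}I(v;\Pi_v|C). \tag{1}$$

Maximizing likelihood is therefore the same as maximizing gain.

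The *moral graph* of a network is the undirected graph on $V$ obtained by making each set $\{v\}\cup\Pi_v$ a clique. The *width* of the network is the treewidth of this graph. The *blocks* of a graph are its bridges and its maximal 2-connected subgraphs. Every edge and every cycle lies in exactly one block.

A TAN is a network whose arcs on $V$ form a tree directed away from a root. Since the terms of Equation 1 are nonnegative, allowing forests does not change the optimum, and we count these as TANs too.

THEOREM 1 (Friedman et al., 1997, Theorem 2) *A TAN that maximizes $LL(B|D)$ can be constructed in time $O(n^2N)$.*

As in that theorem, we charge unit cost for operations on real numbers. We assume that the values of each variable are coded as integers up to $N$, so that the entropy of a bounded number of variables takes $O(N)$ time by radix sorting.

## 3. Extending the TAN classifier

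### 3.1. Cactus-augmented networks as classifiers

We call a graph a *cactus* if each of its blocks is an edge or a triangle. A *CAN* is a network whose moral graph is a cactus. It has width at most two, so its tables are small and exact inference is efficient.

The class is strictly more expressive than TAN. Suppose that $D$ lists the eight assignments to three binary attributes, each labeled by its parity. Given the class, every two attributes are independent and uniform. Every TAN fitted to $D$ therefore gives both labels probability $1/2$ on every instance. The CAN consisting of one triangle classifies every instance correctly.

For a pair or triple $S\subseteq V$, define the weight

$$W(S)=\sum_{v\in S}H(\{v\})-H(S).$$

For pairs this is the conditional mutual information used to build a TAN. By the chain rule, every ordering $v_1,\dots,v_j$ of $S$ satisfies

$$W(S)=\sum_{i=2}^{j} I(v_i;v_1,\dots,v_{i-1}|C). \tag{2}$$

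The *skeleton* of a family of pairs and triples is the multigraph that has one edge for each pair and two of the three possible edges for each triple. The next lemma holds for any choice of these two edges.

LEMMA 1 *A family of pairs and triples is the family of blocks of a cactus if and only if its skeleton is a forest.*

**Proof:** In a cactus, distinct blocks share no edge and every cycle lies within a block. Each block contributes a path, so the skeleton has no cycle.

Conversely, suppose that the skeleton is a forest, and insert the members as cliques one at a time. The graph built so far has the same components as the skeleton of the inserted members. The vertices of the next member lie in distinct components, since otherwise the skeleton would have a cycle. Hence the new clique is a block, and the earlier blocks are unchanged. ■

The spanning tree computation behind Theorem 1 will be replaced by *weighted linear matroid parity*. A *line* is a pair of vectors in $GF(2)^{2n}$. A *parity base* is a set of $n$ lines whose $2n$ vectors form a basis.

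THEOREM 2 (Iwata & Kobayashi, 2017) *Given $M$ lines that span $GF(2)^{2n}$, with arbitrary real weights, a parity base of maximum total weight, if one exists, can be found deterministically with $O(M^3n)$ arithmetic operations.*

Name the unit vectors of $GF(2)^{2n}$ as $e_v$ for $v\in V$, and $f_1,\dots,f_n$. The procedure `Construct-CAN` has five steps:

1. Compute $W(S)$ for every pair and triple of attributes.

2. Form three kinds of lines:
   - for each triple $\{u,v,x\}$, one line $(e_u+e_v,\ e_u+e_x)$ of weight $W(\{u,v,x\})$;
   - for each pair $\{u,v\}$ and each $i\le n$, the line $(e_u+e_v,\ f_i)$ of weight $W(\{u,v\})$;
   - for every two distinct unit vectors, a *filler* line of weight zero consisting of these vectors.

3. Associate with each line $(a,b)$ the matrix $ab^T+ba^T$ over $GF(2)$. Scan the lines in order of nonincreasing weight, and keep a line if its matrix is not in the span of the matrices already kept.

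4. Find a maximum weight parity base among the kept lines. Its nonfiller lines name the blocks of a cactus on $V$.

5. Choose a root in each component of the cactus. In each block, let $u$ be the vertex nearest the root. For a block $\{u,v\}$, set $\Pi_v=\{u\}$. For a block $\{u,v,x\}$, set $\Pi_v=\{u\}$ and $\Pi_x=\{u,v\}$. Make $C$ a parent of all attributes.

THEOREM 3 *For every collection $D$ of $N$ instances,* `Construct-CAN` *returns a network that maximizes $LL(B|D)$ over all CANs. Its running time is $O(n^3N+n^7)$.*

**Proof:** Let the weight of a cactus be the sum of $W(S)$ over its blocks.

*From networks to cacti.* Let $B$ be a CAN. If $\Pi_v\neq\emptyset$, the clique $\{v\}\cup\Pi_v$ lies in exactly one block of the moral graph, and we assign the term $I(v;\Pi_v|C)$ to that block. Order a block $S$ topologically. Mutual information cannot decrease when parents are added, so by Equation 2 the terms assigned to $S$ sum to at most $W(S)$. Thus $\mathrm{gain}(B)$ is at most the weight of its moral graph.

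Conversely, apply step 5 to any cactus. Each nonroot vertex receives parents from exactly one block, the one through which it is reached from the root. A directed cycle would lie in a single block, so there is none. The moral graph is the given cactus, and by Equation 2 the gain equals its weight. It therefore suffices to find a cactus of maximum weight.

*From cacti to parity bases.* The vectors $e_u+e_v$ of the edges of a multigraph are linearly independent over $GF(2)$ exactly when the multigraph is a forest. By Lemma 1, the nonfiller lines of a parity base name the blocks of a cactus, and this cactus has the weight of the base.

Conversely, a cactus has at most $n-1$ blocks. Choose one line for each, using a different $f_i$ for each pair. The chosen vectors are independent and even in number. Extend them to a basis by unit vectors. An even number of these is needed, so they can be grouped into fillers. This gives a parity base with the weight of the cactus.

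*Step 3 preserves the optimum.* Suppose that a parity base contains a discarded line $(a,b)$. Fix its other $2n-2$ vectors. By Laplace expansion, the determinant of the base is a linear function of the minors $a_ib_j+a_jb_i$, which are the entries of $ab^T+ba^T$. This matrix is a sum of matrices of kept lines, each at least as heavy as $(a,b)$. The linear function is nonzero on the sum, and hence on one of the summands. Substituting the corresponding line gives a parity base of no smaller weight with fewer discarded lines. Repeating the substitution yields an optimal base of kept lines.

*Running time.* Step 1 takes $O(n^3N)$ time, and step 2 creates $O(n^3)$ lines. Their matrices lie in a space of dimension $O(n^2)$. Gaussian elimination therefore carries out step 3 in $O(n^4)$ time per line, and only $O(n^2)$ lines are kept. By Theorem 2, step 4 takes $O(n^7)$ time. Step 5 is linear. ■

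### 3.2. Polytrees, multinets, and the MDL score

A network is *polytree-augmented* if its arcs on $V$ form a forest when their directions are ignored. It is *semi-naive* (Kononenko, 1991) if the attributes are partitioned into fully connected groups with no arcs between groups.

COROLLARY 1 *The likelihood of the network returned by* `Construct-CAN` *is at least that of every TAN, every polytree-augmented network with at most two parents per attribute, and every semi-naive network with groups of at most three attributes.*

**Proof:** In such a polytree, the arcs form a skeleton of the sets $\{v\}\cup\Pi_v$ with $\Pi_v\ne\emptyset$. By Lemma 1 the moral graph is a cactus. The other two kinds of network are CANs by definition. ■

This is consistent with the hardness result of Dasgupta (1999), because the output need not be a polytree. Allowing an arc between the two parents of an attribute makes it possible to match or exceed the best such polytree in polynomial time, with the same bounds on the number of parents and on the width.

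The procedure also handles a separate structure for each class, and the minimum description length score $\frac{\log N}{2}|B|-LL(B|D)$, where $|B|$ is the number of parameters. Call a network *decomposable* if any two parents of an attribute are joined by an arc.

COROLLARY 2 *A maximum likelihood multinet whose local networks have cactus moral graphs can be found in time $O(n^3N+n^7|\mathit{Val}(C)|)$. A decomposable CAN of minimum description length can be found in time $O(n^3N+n^7)$.*

**Proof:** For the first statement, apply Theorem 3 to the instances of each class separately.

In a decomposable CAN each block is a complete directed acyclic graph, so the gain equals the weight of the moral graph. Let $r_v$ be the number of values of $v$. Relative to naive Bayes, a block $S$ adds

$$d(S)=|\mathit{Val}(C)|\Big(\prod_{v\in S}r_v-1-\sum_{v\in S}(r_v-1)\Big)$$

parameters. Steps 2–4 find a heaviest cactus for arbitrary real weights, so we run them with the weights $N\,W(S)-\frac{\log N}{2}d(S)$. ■

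## 4. Beyond cactus-like networks

We now ask whether any other block can be admitted. For $\ell\ge2$, let $\Theta_\ell$ be the graph consisting of a triangle $\{p_0,p_\ell,q\}$ and a path $p_0,p_1,\dots,p_\ell$ that avoids $q$.

LEMMA 2 *A moral graph that is not a cactus contains some $\Theta_\ell$ as a subgraph.*

**Proof:** Take a block with at least four vertices and a cycle in it. If an edge of the cycle does not come from an arc, its ends have a common child and form a triangle with it. Otherwise, the topologically last vertex of the cycle has both of its neighbors as parents, which again gives a triangle. In either case the triangle shares an edge with the block, and so lies in it.

By 2-connectivity, a fourth vertex of the block has two paths that end at distinct vertices of the triangle, share only their start, and otherwise avoid the triangle. Together with the triangle they form some $\Theta_\ell$. ■

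The reduction starts from the following packing problem. The *incidence graph* of a family of sets joins each set to its elements, and the *girth* of a graph is the length of its shortest cycle. The lemma is proved in Appendix A. It is essential that $\beta$ does not depend on $g$.

LEMMA 3 *There is a constant $\beta\in(0,1)$ for which the following problem is NP-hard for every fixed $g$. The input is an integer $K$ and a family of 3-element sets whose incidence graph has $m$ vertices, maximum degree at most three, and girth greater than $g$. The task is to distinguish families that contain $K$ disjoint sets from families that contain at most $K-\beta m$ disjoint sets.*

THEOREM 4 *Let $\mathcal B$ be one of the following classes:*

*(i) for a fixed $\ell\ge2$, the networks whose moral graphs have only edges and copies of $\Theta_\ell$ as blocks;*

*(ii) the polytree-augmented networks with at most three parents per attribute.*

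*There is a constant $\gamma>0$, depending only on $\mathcal B$, such that the following holds for every fixed $t$. Unless P = NP, no polynomial-time algorithm returns, for every data set with binary attributes, a network of width at most $t$ whose gain is at least $(1-\gamma)\max_{B\in\mathcal B}\mathrm{gain}(B)$.*

**Proof:** We may assume that $t\ge3$. We first construct a family $\mathcal T$ of pairs and triples, and then a data set that rewards a network for representing its members.

*The gadget.* In case (i), the gadget consists of the pairs $\{p_0,p_1\},\dots,\{p_{\ell-1},p_\ell\}$ and the triple $\{q,p_0,p_\ell\}$. In case (ii), it consists of the triples $\{q,p_0,p_1\}$ and $\{q,p_0,p_2\}$. Let $r\geq 4$ be its number of vertices. In skeletons we represent each triple by its two edges at $q$. In both cases the skeleton of the gadget is connected and has exactly one cycle, and every member of the gadget contributes an edge to that cycle. In case (ii) the cycle is a pair of parallel edges.

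*The construction.* Set

$$\theta=\beta/10,\qquad \Delta=\lceil 2/\theta\rceil,\qquad b=\lceil 4\Delta(t+1)r/\theta\rceil,\qquad g=2b .$$

Take an instance of Lemma 3 for this $g$. We may assume that $K\le m$ and that $m$ exceeds any given constant.

Add $a=\lceil\theta m\rceil\le2\theta m$ new vertices, called *anchors*, to the incidence graph. Join each of the $m$ original vertices in turn to an anchor that currently has degree less than $\Delta$ and is at distance greater than $g$ from it. Such an anchor exists: at most $m/\Delta\le a/2$ anchors have degree $\Delta$, and fewer than $\Delta^{g+1}<a/2$ vertices lie within distance $g$. The resulting graph $\Gamma$ has maximum degree at most $\Delta$ and girth greater than $g$.

For each 3-element set, put a copy of the gadget into $\mathcal T$. In this copy $p_0$ is the anchor of the set, the vertices $p_1,p_2,q$ are its three elements, and the other $r-4$ vertices are new and *private* to the copy. For each element, also put into $\mathcal T$ the pair formed by the element and its own anchor. Since $\Gamma$ has girth greater than four, all these members of $\mathcal T$ are distinct.

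The attributes are the elements, the anchors, and the private vertices. Their number satisfies $n\le rm$.

Give each $T\in\mathcal T$ the *value* $|T|-1$, which is its number of skeleton edges. The members containing any one attribute have total value at most $4\Delta$. A network *captures* $T$ if $T\setminus\{v\}\subseteq\Pi_v$ for some $v\in T$. By acyclicity, this $v$ is unique. Let $\kappa(B)$ be the total value captured by $B$, and put

$$L=n-a+K\le(r+1)m .$$

*If there are $K$ disjoint sets, then some $B\in\mathcal B$ has $\kappa(B)\ge L$.* Select $K$ disjoint sets and add arcs as follows.

- In case (i), give each selected gadget the arcs $p_0\to p_1\to\cdots\to p_\ell$ and set $\Pi_q=\{p_0,p_\ell\}$. Give each unselected gadget the arcs $p_2\to\cdots\to p_\ell$.
- In case (ii), set $\Pi_q=\{p_0,p_1,p_2\}$ in each selected gadget.
- In both cases, make each uncovered element a child of its own anchor.

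Each selected gadget contains one anchor and meets other selected gadgets only there. All remaining arcs form pendant trees. Hence the network belongs to $\mathcal B$.

A selected gadget has $r-1$ nonanchor vertices and captured value $r$. Every other nonanchor vertex has one parent and captures a pair with it. The total is at least $n-a+K=L$.

*If there are at most $K-\beta m$ disjoint sets, then every network of width at most $t$ has $\kappa(B)\le L-\beta m/2$.* The moral graph has a set $Z$ of at most $(t+1)n/b$ vertices whose removal leaves components of at most $b$ vertices. To find it, root a tree decomposition and repeatedly take a lowest node whose subtree contains more than $b$ remaining vertices. Put its bag into $Z$ and set aside all vertices of that subtree.

Discard the captured members that meet $Z$. Their total value is at most $4\Delta|Z|\le\theta m$. Let $M$ be the skeleton of the surviving captured members. Captured members are cliques of the moral graph, so every cycle of $M$ has length at most $b$.

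We claim that every cycle of $M$ lies in a single gadget. Otherwise, cut the cycle into maximal segments, each lying in one gadget or consisting of one element–anchor pair. Each segment has two distinct ends, and neither end is private. Replace each segment inside a gadget by the two-edge path of $\Gamma$ through the corresponding set. This gives a closed walk in $\Gamma$ of length at most $2b=g$ that never immediately reverses an edge. Such a walk contains a cycle, contradicting the girth of $\Gamma$.

Call a gadget *complete* if all its members survive, and let $k$ be the number of complete gadgets. By the claim, deleting one cycle edge from each complete gadget turns $M$ into a forest. The surviving value, which is the number of edges of $M$, is therefore at most $n+k$.

Suppose that the complete gadgets cover $x$ elements. In the forest they contribute $k(r-1)$ edges on at most $a+x+k(r-4)$ vertices. Hence $3k-x\le a$. List their $k$ sets and drop each one that meets an earlier set in the list. At most $3k-x$ sets are dropped, and the rest are disjoint. Thus $k\le K-\beta m+a$, and

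$$\kappa(B)\le n+k+\theta m\le L+2a+\theta m-\beta m\le L-\beta m/2 .$$

*The data.* Let the attributes take values $\pm1$, and let $\chi_S$ be the product of the attributes in $S$. For fixed $t$, one can construct in polynomial time a multiset $\Omega$ of assignments in which every $t+4$ attributes are independent and uniform (Alon, Babai, & Itai, 1986).

For each $T\in\mathcal T$, take $\lambda_T=\lfloor m\sqrt{|T|-1}\rfloor$ copies of the half of $\Omega$ on which $\chi_T=1$. Let $D$ contain each resulting row once with each of two class labels, so that conditioning on $C$ has no effect. Put $\Lambda=\sum_T\lambda_T$ and $\delta=m/\Lambda$. Since $|\mathcal T|\ge m$, we have $\delta\le1/m$.

For $1\le|S|\le t+1$, the mean of $\chi_S$ in $D$ is

$$\sum_{T\in\mathcal T}\frac{\lambda_T}{\Lambda}\,E_\Omega[\chi_S(1+\chi_T)].$$

This equals $\lambda_S/\Lambda$ if $S\in\mathcal T$, and zero otherwise. Consequently, a set $F$ of at most $t+1$ attributes has empirical distribution $2^{-|F|}(1+f)$, where

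$$f=\sum_{T\in\mathcal T,\ T\subseteq F}\frac{\lambda_T}{\Lambda}\chi_T .$$

From here on, logarithms are natural and constants in $O(\cdot)$ may depend on $t$ and $r$. We have $|f|=O(\delta)$ and $(1+f)\log(1+f)=f+f^2/2+O(|f|^3)$. Under the uniform distribution the functions $\chi_T$ are orthonormal with mean zero, so

$$H(F)=|F|\log2-\frac{\delta^2}{2}\Big(\sum_{T\in\mathcal T,\ T\subseteq F}(|T|-1)+O(1/m)\Big).$$

Substitute this into $I(v;\Pi_v|C)=H(\{v\})+H(\Pi_v)-H(\{v\}\cup\Pi_v)$ and sum over the $n\le rm$ attributes. For every network with at most $t$ parents per attribute, we obtain

$$\frac{2}{\delta^2}\,\mathrm{gain}(B)=\kappa(B)+O(1). \tag{3}$$

This applies to every network of width at most $t$, and to the network constructed from $K$ disjoint sets.

*Conclusion.* Set $\gamma=\beta/(4(r+1))$ and run the supposed algorithm on $D$. If there are $K$ disjoint sets, Equation 3 shows that its output satisfies

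$$\kappa(B)\ge(1-\gamma)L-O(1)\ge L-\beta m/4-O(1).$$

In the other case, $\kappa(B)\le L-\beta m/2$. For large $m$, computing $\kappa(B)$ distinguishes the two cases. ■

Call a nonempty class $\mathcal G$ of graphs *block-closed* if it is closed under isomorphism and subgraphs, and contains every graph all of whose blocks it contains. The last condition says that members can be placed side by side or glued at a vertex. Examples include forests, cacti, outerplanar graphs, graphs of treewidth at most $k$, and graphs whose blocks have at most $k$ vertices.

THEOREM 5 *Let $\mathcal G$ be a block-closed class of bounded treewidth, and let $\mathcal N$ be the class of networks with moral graph in $\mathcal G$. If $\mathcal N$ is the class of naive Bayesian networks, of TANs, or of CANs, then a maximum likelihood member can be found in polynomial time. In every other case it is NP-hard to maximize the gain over $\mathcal N$, even within some constant factor $1-\gamma$.*

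**Proof:** The positive statements follow from Theorems 1 and 3.

Suppose first that every member of $\mathcal N$ is a CAN. If $\mathcal G$ contains a triangle, it contains all cacti, so $\mathcal N$ is the class of CANs. If it contains an edge but no triangle, then it contains all forests and no attribute can have two parents, so $\mathcal N$ is the class of TANs. If it contains no edge, we obtain naive Bayes.

Otherwise, Lemma 2 shows that $\mathcal G$ contains some $\Theta_\ell$. Then $\mathcal N$ contains the class in case (i) of Theorem 4. All members of $\mathcal N$ have bounded width, so that theorem applies. ■

## 5. Discussion

### 5.1. Related work

Several exact procedures go beyond trees. Gaspers et al. (2015) learn polytrees that become branchings after a bounded number of arcs are deleted. Korhonen and Parviainen (2015) bound the vertex cover number of the moral graph, and Grüttemeier and Komusiewicz (2020) bound its distance from a matching. In each case the exponent of the running time grows with the bound. Carvalho and Oliveira (2007) require consistency with a previously computed branching, and Ding et al. (2018) require a given backbone. These classes are different from CAN, which permits linearly many triangles and optimizes over all their placements.

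The other main approach gives up exactness. Karger and Srebro (2001) obtain a constant fraction of the optimal gain for each fixed treewidth. Harviainen, Sommer, and Sorge (2026) give a $(k+1)$-approximation for polytrees with at most $k$ parents, and exact algorithms that take exponential time. If any network of bounded width is an acceptable answer, Corollary 1 and Theorem 4 locate the threshold for the likelihood score: the best polytree can be matched in polynomial time for $k\le2$, and cannot be for $k\ge3$ unless P = NP.

The optimization engine in Section 3 is that of Iwata and Kobayashi (2017). The connection between acyclic families of triples and matroid parity is due to Lovász (1980). It was used by Călinescu et al. (1998) for planar subgraphs and by Prömel and Steger (2000) for Steiner trees. Step 3 is the method of weighted representative sets (Lovász, 1977; Fomin et al., 2016). We have found no earlier use of this connection for learning graphical models.

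In Section 4, the encoding of weights by slightly biased parities follows Karger and Srebro (2001) and Srebro (2003). The use of expanders in Appendix A follows Papadimitriou and Yannakakis (1991). The anchors and the girth argument are what allow one reduction to cover every additional block and every fixed output width.

### 5.2. Limitations

The larger class has a cost: `Construct-CAN` is slower than the TAN procedure, and we do not claim that its $n^7$ term is best possible. Like Theorem 1, our guarantees concern the likelihood of the training data. We have not measured classification accuracy experimentally. Finally, Theorem 5 does not classify families of unbounded width or families that are not block-closed.

## 6. Conclusions

Exact maximum likelihood learning of augmented naive Bayesian classifiers does not stop at trees. It extends to structures built from edges and triangles, and the resulting network is at least as likely as every TAN and every augmentation by a two-parent polytree. Unless P = NP, no larger block-closed class of bounded width shares this property. Finding a faster procedure for this class is the natural next problem.

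## Appendix A. Packing instances without short cycles

We prove Lemma 3 using two published results.

1. There is a constant $\gamma_0\in(0,1)$ for which it is NP-hard to distinguish satisfiable CNF formulas from those in which every assignment violates at least a $\gamma_0$ fraction of the clauses. This holds when each clause has three distinct variables and each variable occurs in exactly five clauses (Feige, 1998).

2. There are arbitrarily large connected 4-regular graphs with second largest eigenvalue at most $2\sqrt3$ and girth tending to infinity (Morgenstern, 1994). By the standard spectral bound, every set $S$ of at most half their vertices is left by at least $(2-\sqrt3)|S|\ge|S|/4$ edges.

Fix such a graph with girth greater than $g$ and with $h\ge4^{g+1}$ vertices, where $g\ge1$. Orient it along an Euler tour and subdivide every arc once. The resulting digraph $E$ has $h$ *branch* vertices, $2h$ *middle* vertices, and $4h$ arcs. Every vertex has equal in-degree and out-degree.

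*A formula of large girth.* Let $\varphi$ be a formula as in the first result, with $m_0$ clauses and hence $3m_0/5$ variables. We construct a formula $\psi$.

For each variable of $\varphi$, take a copy of $E$, called its *cloud*. Regard the vertices as Boolean variables, and include the clause $\neg u\vee v$ for each arc $u\to v$.

Next, add $s=\lfloor h/5\rfloor$ copies of each clause of $\varphi$, inserting their literals one at a time. For each literal, keep its sign and use a previously unused middle vertex of the appropriate cloud. Choose this vertex at distance greater than $g$ from the new clause in the current variable–clause incidence graph. This is possible because at least $2h-5s\ge h$ middle vertices of the cloud are unused, while the maximum degree is four and so fewer than $4^{g+1}$ vertices are too close.

The incidence graph of $\psi$ has girth greater than $g$, and every literal occurs at most twice. Since $h\le10s$, the number of clauses is

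$$m_1=sm_0+12hm_0/5\le25sm_0 .$$

The number $\nu$ of variables is at most $m_1$. If $\varphi$ is satisfiable, so is $\psi$.

Suppose instead that every assignment violates at least $\gamma_0m_0$ clauses of $\varphi$, and consider any assignment to $\psi$. Give each variable of $\varphi$ the majority value of the branch vertices in its cloud.

If $e$ implications of a cloud are violated, then exactly $2e$ of its arcs have ends with different values, because in-degrees equal out-degrees. By expansion, at most $8e$ branch vertices differ from the majority. A middle vertex that differs from the majority either follows such a branch vertex or differs from its predecessor. There are at most $16e+2e=18e$ of these.

Every copy of a violated clause of $\varphi$ is either violated or contains one of these middle vertices, and each middle vertex occurs in at most one copy. Hence at least $\gamma_0sm_0/18\ge\gamma_0m_1/450$ clauses of $\psi$ are violated.

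*The packing instance.* Create an element for each variable, each clause, and each occurrence of a literal in $\psi$. Form two kinds of sets:

- for each literal, the set consisting of its variable and the occurrences of the opposite literal;
- for each occurrence $o$ in a clause $c$, the set $\{c,o\}$.

Pad each set to size three with new elements, and put $K=\nu+m_1$.

Every element lies in at most three sets. There are at most $5m_1$ sets, so the incidence graph has $m\le20m_1$ vertices. It arises from the incidence graph of $\psi$ by splitting variable vertices into paths, subdividing edges, and adding pendant vertices. Its girth is therefore greater than $g$.

A satisfying assignment gives $K$ disjoint sets: take the sets of the true literals, and the set of one true occurrence in each clause.

Conversely, each set contains exactly one variable or clause, so $K-d$ disjoint sets leave exactly $d$ variables and clauses uncovered. Make the literals of the chosen sets true, and assign the uncovered variables arbitrarily. A violated clause is either uncovered, or covered by the set of an occurrence $o$ of a false literal. In the second case the variable of $o$ is uncovered, since the set of its true literal contains $o$. Each uncovered variable accounts for at most two such clauses, so at most $2d$ clauses are violated.

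In the unsatisfiable case it follows that $d\ge\gamma_0m_1/900\ge\gamma_0m/18000$. The construction takes polynomial time for fixed $g$, and Lemma 3 holds with $\beta=\gamma_0/18000$. ■
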